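# Resource Consumption on Arbitrary Bounded Price Traces: Prophet Inequalities at Almost Every Time Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer on a spot market must purchase $K$ units within $T$ periods, and is compared with a prophet who knows the future prices. Policies known to approach the prophet rely on assumptions such as independence, exchangeability or mixing. We show that at almost every time scale no such assumption is needed. Fix any trace of prices in $[0,1]$ and release the job at a uniformly random time. Consider $L$ successive doublings of $(K,T)$, with the longest deadline at most a quarter of the trace. We give a deterministic online policy whose expected overpayments per unit, *summed over all $L$ scales*, are $O(\log\log L)$. The constant depends only on the fraction of offers that must be bought. The same bound holds for every stationary process with prices in $[0,1]$, and its order in $L$ is optimal even for a buyer who knows the law of the process. We also treat online packing with $m$ resources, bounded requests, a fixed budget rate, and a fixed positive lower bound on the mean request value. There the relative losses sum to $O(\log L+\log\log m)$. At budget rate $1/2$ this is optimal whenever $\log L\le m\le 2^{2^L}$.

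**Keywords:** prophet inequality, resource consumption, correlated prices, online packing, backtesting, data-driven optimization

## 1. Introduction

A batch computation with a deadline can run whenever machines happen to be cheap. Amjad, Farias, Li and Shah (2017) reduced the resulting purchasing problem on cloud spot markets to a $K$-choice problem: prices arrive over $T$ periods, and exactly $K$ of them must be accepted. They stressed that spot prices are strongly autocorrelated and change regime without notice, so that a fitted stochastic model cannot be trusted. Their work leaves a gap between theory and experiment, and the literature that followed shares it.

**What Is Proved:** In the data-driven prophet model of Amjad et al., an adversary chooses the prices, and nature splits them at random into a history and a future. The future may be ordered arbitrarily, but the history is a fair sample of it by assumption. Last week's prices need not be a fair sample of tomorrow's. Indeed, we will see that an arbitrarily slow drift can make their threshold policy overpay by a constant at every deadline.

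**What Is Measured:** Their offline experiments use no random split. They take one recorded trace, release a job at every hour, let the policy see the preceding prices, and compare its average cost with the prophet's. They then double the workload and the deadline, and repeat. This is a *backtest*.

We ask whether the backtest itself admits a guarantee, with no assumption on how the trace was produced. For one prescribed deadline it does not. Let $K=T/2$, and let stretches of $T/2$ periods at price $1/2$ alternate with equally long stretches whose price is $0$ or $1$ according to a coin flip. Every policy then overpays by a constant per unit. This trace, however, is tailored to one value of $T$. The question is *how many time scales a single trace can spoil*.

### 1.1. Our Contributions

**A Guarantee for Every Bounded Trace:** We propose an *imitation policy*. It pairs each new offer with a similar recent offer, and copies the decision that a prophet would have made on that offer. Suppose that prices lie in $[0,1]$ and that a fraction $\rho$ of all offers must be bought. Over $L$ doublings of the job, the policy's overpayments per unit, averaged over release times, sum to $O(\rho^{-1}\log\log L)$ (Theorem 1). Thus it is within $\varepsilon$ of the prophet at all but $O((\rho\varepsilon)^{-1}\log\log L)$ of the $L$ scales. This holds for every sufficiently long trace and every stationary process. The history used is a vanishing fraction of the deadline.

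**A Matching Lower Bound:** One might expect the sum to be bounded independently of $L$. It is not. For every job and all large $L$, some stationary process forces every policy to incur a sum of $\Omega((1-\rho)\log\log L)$ (Theorem 2). For each fixed job, the optimal worst-case overpayment at a scale drawn uniformly from the first $L$ is therefore $\Theta((\log\log L)/L)$.

**General Packing:** Amjad et al. asked what happens for general packing problems. We consider $m$ resources, values and consumptions in $[0,1]$, a fixed budget rate, and a known positive lower bound on the mean request value. The relative losses then sum to $O(\log L+\log\log m)$ (Theorem 3). At budget rate $1/2$, both terms are necessary when $\log L\le m\le 2^{2^L}$ (Theorem 4). In this regime the dependence on $L$ is exponentially worse than for the $K$-choice problem.

These guarantees concern averages over release times, and we have not optimized their constants. Sections 2 and 3 set up the problem and the price model. Section 4 presents the policy and the main results, and Section 5 proves Theorem 1. Section 6 treats packing, and Section 7 concludes. The lower bounds are proved in the Appendix.

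### 1.2. Summary of Related Work

**Prophet Inequalities and Online Allocation:** Guarantees from samples were developed by Azar et al. (2014), Amjad et al. (2017) and Kaplan et al. (2020). For packing, Faw et al. (2026) improved on Ghuge et al. (2025) and obtained a $1-\varepsilon$ ratio from a single sample per request, with budgets of order $\varepsilon^{-2}\log(m/\varepsilon)$. These results require independent requests or a uniformly random sample of the input. Balseiro et al. (2023) obtain vanishing average regret for mixing or periodic inputs, and a constant competitive ratio for adversarial ones. Under arbitrary dependence, a constant gap at a fixed horizon is classical (Hill and Kertz (1983)). To our knowledge, no earlier guarantee approaches the full-horizon prophet on all bounded stationary inputs, even at most horizons.

**Methodology:** Excusing a few values of a parameter is the idea behind loose competitiveness in paging (Young (1994)). That every bounded sequence is predictable at most time scales is the basis of selective prediction (Drucker (2013), Qiao and Valiant (2019)). We borrow from that literature the device of telescoping a convex function across scales.

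The closest work is Qiao and Valiant (2021). They choose among $m$ experts on a random window, without resource constraints, and obtain excess risk $O((\log L+\log\log m)/L)$. Neely (2010) showed that queue-based control competes on arbitrary sample paths with a prophet of limited lookahead. Theorem 3 combines these two ideas with exponential prices (Awerbuch et al. (1993), Ghuge et al. (2025)). That route gives $\log L$, and Theorem 4 shows that this cannot be improved for general packing.

Theorem 1 needs a different policy. Its use of past offers as slots recalls the rehearsal algorithm of Azar et al. (2014), and its use of spare copies recalls online transportation with extra capacity (Kalyanasundaram and Pruhs (2000)).

## 2. Problem Formulation

In period $t$ the buyer sees a price vector $X_t\in[0,1]^M$, with one *offer* for each of $M$ machine types. Each offer is for one unit and must be accepted or declined in that period. A job $(K,T)$ requires exactly $K$ purchases in the $T$ periods starting at its release.

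Fix a base job $(K_0,T_0)$ with $0<K_0<MT_0$. Its *load* is $\rho=K_0/(MT_0)$. Job $\ell$ has
$$K_\ell=2^\ell K_0,\qquad T_\ell=2^\ell T_0,\qquad n_\ell=MT_\ell\ \text{ offers}.$$
Let $S_\ell$ be the policy's cost on job $\ell$, and let $S^*_\ell$ be the sum of the $K_\ell$ lowest prices in the job's window. The *overpayment* is
$$r_\ell=\mathsf E[S_\ell-S^*_\ell]/K_\ell\in[0,1].$$

Let $\mu$ be a distribution on $[0,1]$ with distribution function $F_\mu$. Buying its cheapest fraction $b$ costs
$$c_\mu(b)=\int_0^1\big(b-F_\mu(\theta)\big)^+\,d\theta \tag{1}$$
per offer. This is nondecreasing in $b$ and convex in $\mu$. For a set $J$ of offers, we write $\mu_J$ for its empirical price distribution, and abbreviate to $F_J$ and $c_J$.

Throughout, $\log$ has base 2, and $C,c>0$ denote universal constants.

## 3. Modeling Prices with the Backtest Model

**Definition 1 (Backtest Model).** *Given a base job and a number $L$ of scales:*

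1. *An adversary who knows the policy selects any trace $X_1,\dots,X_N\in[0,1]^M$ with $N\ge4T_L$.*
2. *The release time is drawn uniformly from $\{T_L+1,\dots,N-T_L\}$.*
3. *The policy sees the prices before the release, and then receives the later prices in their original order.*

It is convenient to work instead with a *stationary process* $(X_t)_{t\in\mathbb Z}$, meaning only that its law is invariant under time shifts. The job is then released at time 1. The two settings are equivalent for our purposes.

**Proposition 1.**

*a. Suppose that a policy looks at most $T_\ell$ periods before the release of job $\ell$, and satisfies $\sum_{\ell=1}^Lr_\ell\le R$ on every stationary process. Then it satisfies $\sum_{\ell=1}^Lr_\ell\le2R$ in the backtest model.*

*b. Suppose that some stationary process forces $\sum_{\ell=1}^Lr_\ell\ge R$ for every policy. Then for every policy, some trace forces the same bound in the backtest model.*

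*Proof.* For (a), repeat the trace periodically and shift it uniformly at random. The result is stationary. The release times in Definition 1 make up at least half of the $N$ shifts, and none of them involves wrapping around. Since $S_\ell\ge S_\ell^*$ on every path, the claim follows.

For (b), let the trace be $N$ consecutive terms of the process. The bound holds in expectation at each release time. Its average over release times therefore holds for some realization. ∎

A fixed threshold computed from the last $T$ periods fails in this model. Take $M=1$ and $(K_0,T_0)=(1,4)$. Let $X_t=1$ for even $t$ and $X_t=t/(10N)$ for odd $t$. The policy of Amjad et al. uses the $K$th or $(K+1)$st lowest historical price as its threshold, and this lies below every future price. The policy therefore buys only in the last $K$ periods, at an average price of at least $1/2$. The prophet pays at most $1/10$, so $r_\ell\ge2/5$ for all $\ell\ge1$.

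## 4. The Imitation Policy

We process the offers one at a time, in a fixed order within each period. A *block of level $i$* consists of the $n_i$ offers in $T_i$ consecutive periods. For $j\ge0$, let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals, called *cells of depth $j$*.

The basic routine takes a resolution $h$, a past block $H$, and an integer quota $0\le q\le|H|$. It serves a sequence of new blocks of the same length as $H$, and aims to buy $q$ units per block. Put $\lambda=2(h+1)$. Ties are broken by any fixed rule.

**Imitate$(H,q)$**

1. For each offer in $H$ and each $j\in\{0,\dots,h\}$, create two *tickets* of depth $j$ that carry the offer's price. Rank all $\lambda|H|$ tickets by increasing price. Set the *cutoff* to $s=\lambda q$.
2. For each new block:
   - (a) Mark all tickets as free.
   - (b) When an offer arrives, find the largest $j$ for which a free ticket of depth $j$ has its price in the offer's cell of depth $j$. Give such a ticket to the offer. Buy the offer if and only if the ticket's rank is at most $s$.
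   - (c) If $y$ offers were bought in the block, replace $s$ by $s+q-y$.

A ticket of depth 0 is always available, so step (b) is well defined. The full policy runs this routine twice.

**Imitation Policy for job $\ell$**

1. Set $h=\lceil2\log(\ell+1)\rceil$, $k=\lceil5\log h\rceil$, $i=\ell-k$ and $i'=i-h$. If $i'<0$, buy the first $K_\ell$ offers and stop. Otherwise divide the window into $2^k$ blocks of level $i$. Note that $2^k>4\lambda$.
2. *Main stage.* Let $H$ be the level-$i$ block just before the release. Run Imitate$(H,K_i)$ on the first $2^k-4\lambda$ blocks.
3. *Settling stage.* Let $R$ be the number of units still needed. Divide the rest of the window into $4\lambda2^h$ blocks of level $i'$, and let $H'$ be the level-$i'$ block just before them. Run Imitate$(H',\lfloor R/(4\lambda2^h)\rfloor)$ on these blocks.
4. *Safeguard.* Follow these decisions until $K_\ell$ units have been bought, or until all remaining offers are needed. In the first case buy nothing more, and in the second buy everything.

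### 4.1. Performance of the Imitation Policy

**Theorem 1.** *For every base job, every stationary process with prices in $[0,1]$, and every $L\ge4$, the imitation policy satisfies*
$$\sum_{\ell=1}^Lr_\ell\le\frac C\rho\log\log L .$$
*The same holds, with $2C$ in place of $C$, for every trace in the backtest model.*

The policy knows neither the process nor $L$. Its history has length $2^{-k}T_\ell=o(T_\ell)$.

The tickets act as a virtual market in which the policy holds its backlog at historical prices. If the backlog is valued in that market, the policy matches a prophet who must buy $q$ units in each block. The only loss is the distance between offers and their tickets. That distance is large only when a new block is much denser than $H$ somewhere on the price axis. Such a discrepancy uses up entropy, and the total entropy available over all time scales is bounded.

### 4.2. Lower Bound

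**Theorem 2.** *Fix any base job. For all sufficiently large $L$, there is a stationary process with prices in $[0,1]$ on which every online policy satisfies*
$$\sum_{\ell=1}^Lr_\ell\ge c\,(1-\rho)\log\log L .$$
*The policy may be randomized, may know the law of the process, and may observe the entire past.*

The proof is in Appendix A. It uses rare bursts of free offers, each followed by a long stretch in which free offers exactly cover the load. A buyer who has kept to schedule has no use for the burst, whereas the prophet has made room for it. One burst therefore causes a loss at many deadlines.

## 5. Proof of Theorem 1

Let $\Phi$ be a bounded convex function of a price distribution, and let $\operatorname{osc}\Phi=\sup\Phi-\inf\Phi$. Write $\Phi_i=\mathsf E\,\Phi(\mu_I)$, where $I$ is any block of level $i$. For any convex function $f$, define the Jensen gap
$$\Gamma_f(x,y)=\tfrac12f(x)+\tfrac12f(y)-f\big(\tfrac{x+y}2\big)\ge0 .$$
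We write $\Gamma_\Phi(H,J)$ for $\Gamma_\Phi(\mu_H,\mu_J)$. For a scalar function with $f''\ge a$ between $x$ and $y$, we have
$$\Gamma_f(x,y)\ge a(x-y)^2/8. \tag{2}$$

We need three lemmas. The first collects the consequences of stationarity, and the other two hold on every path.

**Lemma 1.**

*a. The sequence $\Phi_i$ is nonincreasing. If $0\le d_\ell\le\min\{d,\ell\}$ for all $\ell$ in some set, then over that set*
$$\sum_\ell(\Phi_{\ell-d_\ell}-\Phi_{\ell+1})\le(d+1)\operatorname{osc}\Phi.$$

*b. Let $H$ and $J$ be level-$i$ blocks, where $J$ starts $aT_i$ periods after $H$ for an integer $1\le a\le2^{\ell-i}$. Then $\mathsf E\,\Gamma_\Phi(H,J)\le2(\Phi_i-\Phi_{\ell+1})$.*

*c. Divide a level-$i$ block $I$ into blocks $J$ of level $i'$. The average of $\mathsf E\,\Gamma_\Phi(I,J)$ over these $J$ is at most $(\Phi_{i'}-\Phi_i)/2$.*

*Proof.* (a) The distribution of a block is the average of the distributions of its halves, which gives monotonicity. The increment $\Phi_j-\Phi_{j+1}$ enters the sum only when $j\le\ell\le j+d$.

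(b) Put $p=2^{\ell-i}$, and divide a block of level $\ell+1$ into $2p$ blocks of level $i$. The index pairs $(u,u+a)$, $1\le u\le p$, are the edges of vertex-disjoint paths. We can therefore fix at least $p/2$ disjoint pairs among them. In each such pair, replace both distributions by their average. This lowers the mean of $\Phi$ over the $2p$ blocks by $1/p$ times the sum of the pairs' Jensen gaps. By convexity, the new mean is still at least the value of $\Phi$ on the large block. Each pair has the law of $(H,J)$, so taking expectations gives the claim.

(c) The average of $(\mu_I+\mu_J)/2$ over $J$ is $\mu_I$. Hence the average of $\Phi((\mu_I+\mu_J)/2)$ is at least $\Phi(\mu_I)$. Substitute this into the definition of $\Gamma_\Phi$. ∎

The next lemma accounts for one block of the routine. Define
$$\operatorname{Ent}(\mu)=\sum_{j\ge1}2^{-j}\sum_{Q\in\mathcal D_j}\mu(Q)\ln\mu(Q).$$
This function is convex and takes values in $[-2\ln2,0]$. Put $\delta=2^{-h}$. Let $P(s)$ be the total price of the $s$ cheapest tickets, so that
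$$P(s)=\lambda|H|\,c_H\big(s/(\lambda|H|)\big).$$

**Lemma 2.** *Suppose that Imitate$(H,q)$ serves a block $J$ at cost $\operatorname{cost}(J)$, and moves the cutoff from $s\in[0,\lambda|H|]$ to $s'$. Then $s'\in[0,\lambda|H|]$, and*
$$\operatorname{cost}(J)+P(s')-P(s)\le|J|\Big(c_J(q/|J|)+\delta+16\,\Gamma_{\operatorname{Ent}}(H,J)\Big).$$

*Proof.* Let $Y\subseteq J$ be the offers bought, and let $O\subseteq J$ be the $q$ cheapest offers. For $e\in J$, let $x_e$ be its price and $\hat x_e$ the price of its ticket.

Start with the $s$ cheapest tickets, remove the tickets of $Y$, and add the tickets of $O$. After the removal, no remaining ticket is held by an offer of $J$, so no ticket is counted twice. We obtain $s-|Y|+q=s'$ distinct tickets. Hence $s'$ lies in the stated range, and
$$P(s')\le P(s)-\sum_{e\in Y}\hat x_e+\sum_{e\in O}\hat x_e.$$
Offers in both $Y$ and $O$ cancel, and so
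$$\operatorname{cost}(J)+P(s')-P(s)\le\sum_{e\in O}x_e+\sum_{e\in J}|x_e-\hat x_e| .$$
The first sum on the right equals $|J|\,c_J(q/|J|)$.

An offer with a ticket of depth $j$ has $|x_e-\hat x_e|\le2^{-j}$. Fix $1\le j\le h$ and $Q\in\mathcal D_j$. If some offer in $Q$ receives a ticket of depth $j-1$, then all $2|H|\mu_H(Q)$ tickets of depth $j$ in $Q$ are held by other offers in $Q$. So at most $|J|(\mu_J(Q)-2\mu_H(Q))^+$ offers in $Q$ receive depth $j-1$. Therefore
$$\frac1{|J|}\sum_{e\in J}|x_e-\hat x_e|\le\delta+2\sum_{j=1}^h2^{-j}\sum_{Q\in\mathcal D_j}\big(\mu_J(Q)-2\mu_H(Q)\big)^+ .$$
Finally, take $f(x)=x\ln x$ in (2). For $x>2y\ge0$ it gives $x-2y\le(x-y)^2/x\le8\Gamma_f(x,y)$. ∎

The third lemma compares the real cost of settling a backlog with its virtual cost. Define
$$\chi(x)=(|x|+\delta)\ln(1+|x|/\delta)-|x|,\qquad\Psi(\mu)=\int_0^1\chi\big(F_\mu(\theta)-\rho\big)\,d\theta .$$
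We have $\chi''(x)=1/(|x|+\delta)$, and $0\le\chi\le\ln(1+2^h)\le h$ on $[-1,1]$. Thus $\Psi$ is convex and $\operatorname{osc}\Psi\le h$.

**Lemma 3.** *Let $b\in[0,1]$ and $b'=\rho+(b-\rho)/4$. For any blocks $H,I,J$,*
$$c_J(b')-c_J(\rho)\le\tfrac14\big(c_H(b)-c_H(\rho)\big)+8\Gamma_\Psi(H,I)+16\Gamma_\Psi(I,J)+\delta .$$

*Proof.* Write $x^-=(-x)^+$. We first show that for all real $u,v$ and either choice of sign,
$$(u^\pm-2v^\pm)^+\le32\,\Gamma_\chi(u,v)+\delta . \tag{3}$$
Since $\chi$ is even, it suffices to treat the plus sign. The left side vanishes unless $u>0$ and $v<u/2$, and in that case it is at most $u$. The gap $\Gamma_\chi(u,v)$ is nonincreasing in $v$ for $v\le u$. So (2) gives
$$\Gamma_\chi(u,v)\ge\Gamma_\chi(u,u/2)\ge\frac{u^2}{32(u+\delta)}\ge\frac{u-\delta}{32},$$
which proves (3).

Now put $e=b-\rho$ and $f(x)=(e-x)^+-(-x)^+$. Let $u,v,w$ denote the functions $F_H-\rho$, $F_I-\rho$ and $F_J-\rho$. By (1),
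$$4\big(c_J(b')-c_J(\rho)\big)-\big(c_H(b)-c_H(\rho)\big)=\int_0^1\big(f(4w)-f(u)\big)\,d\theta .$$
If $e\ge0$, then $f(x)=(e-x^+)^+$. If $e<0$, then $f(x)=-\min\{|e|,x^-\}$. In both cases $f$ is a nonincreasing 1-Lipschitz function of $x^\pm$, where the sign is that of $e$. Hence
$$f(4w)-f(u)\le(u^\pm-4w^\pm)^+\le(u^\pm-2v^\pm)^++2(v^\pm-2w^\pm)^+ .$$
Apply (3) twice, integrate, and divide by 4. ∎

We now combine the lemmas. The number of jobs with $i'<0$ is bounded by a universal constant, and each contributes at most 1 to the sum. Fix any other $\ell$. Let $\kappa=4\lambda2^{-k}$ be the fraction of the window that lies in the settling stage.

**The safeguard.** If the safeguard stops the purchases, the policy buys a subset of what the two stages would have bought. If it forces purchases, the policy buys a superset of size $K_\ell$. So $S_\ell$ is at most the cost of the two unmodified stages, plus the number of units by which they fall short of $K_\ell$.

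**The main stage.** The cutoff starts at $\rho\lambda n_i$ and ends at $b\lambda n_i$ for some $b\in[0,1]$. Summing Lemma 2 over the blocks $I$ of this stage bounds its cost by
$$\sum_In_i\Big(c_I(\rho)+\delta+16\Gamma_{\operatorname{Ent}}(H,I)\Big)-\lambda n_i\big(c_H(b)-c_H(\rho)\big). \tag{4}$$
The increase in the cutoff equals the backlog. Hence $R=4\lambda K_i+(b-\rho)\lambda n_i=4\lambda n_ib'$, with $b'\in[0,1]$ as in Lemma 3.

**The settling stage.** The quota is $\lfloor b'n_{i'}\rfloor$, and the total price of all tickets is at most $\lambda n_{i'}$. Summing Lemma 2 over the blocks $J$ of this stage bounds its cost by
$$\sum_Jn_{i'}\Big(c_J(b')+\delta+16\Gamma_{\operatorname{Ent}}(H',J)\Big)+\lambda n_{i'} . \tag{5}$$
Rounding the quota loses at most one unit per block, and the cutoff rises by at most $\lambda n_{i'}$. The final shortfall is therefore at most $4\lambda2^h+\lambda n_{i'}$. Note that $4\lambda2^h/n_\ell\le2^{-i'}$ and $\lambda n_{i'}/n_\ell\le\delta/4$.

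Apply Lemma 3 to each $J$ in (5), taking $I$ to be the level-$i$ block of the window that contains $J$. The settling stage has $4\lambda n_i$ offers, so the terms involving $c_H(b)-c_H(\rho)$ cancel exactly against the last term of (4). The resulting bound no longer involves $b$.

Let $V(\mu)=c_\mu(\rho)$, so that $\mathsf E S^*_\ell=n_\ell V_\ell$. Taking expectations and using Lemma 1(b) and (c), we obtain
$$\begin{aligned}\frac{\mathsf ES_\ell}{n_\ell}\le{}&(1-\kappa)V_i+\kappa V_{i'}+32(\operatorname{Ent}_i-\operatorname{Ent}_{\ell+1})+32\kappa(\operatorname{Ent}_{i'}-\operatorname{Ent}_{\ell+1})\\&+16\kappa(\Psi_i-\Psi_{\ell+1})+8\kappa(\Psi_{i'}-\Psi_i)+3\delta+2^{-i'} .\end{aligned}$$
Put $U=V+32\operatorname{Ent}$ and $U'=U+16\Psi$. Both are convex, with $\operatorname{osc}U\le46$ and $\operatorname{osc}U'\le46+16h$. Subtracting $V_\ell$ and using monotonicity gives
$$\rho\,r_\ell\le(U_{\ell-k}-U_{\ell+1})+\kappa\,(U'_{\ell-k-h}-U'_{\ell+1})+3\cdot2^{-h}+2^{k+h-\ell}. \tag{6}$$

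It remains to sum (6) over $\ell\le L$.

- The function $U$ does not depend on $\ell$, and $k=O(\log\log L)$. By Lemma 1(a), the first terms sum to $O(\log\log L)$.
- For the second terms, group the jobs by their value of $h$, which determines $k$, $\kappa$ and $U'$. We have $\kappa=O(h^{-4})$. By Lemma 1(a), a group contributes at most $\kappa(k+h+1)(46+16h)=O(h^{-2})$. The sum over $h$ is $O(1)$.
- The remaining terms sum to $O(1)$, because $2^{-h}\le(\ell+1)^{-2}$ and $2^{k+h}$ is bounded by a polynomial in $\ell$.

This proves the stationary bound. The backtest bound follows from Proposition 1. ∎

## 6. General Packing

Now suppose that there are $m$ resources. Each period brings a *request*, which is a finite set of options $(v,a)\in[0,1]\times[0,1]^m$ containing $(0,0)$. The policy picks one option, earns $v$, and consumes $a$. Over a horizon $T$ it may consume at most $\rho T$ of each resource, where $\rho\in(0,1]$.

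The requests form an arbitrary stationary sequence. Let $\bar v$ be the expected largest value in a request. We assume that a number $\zeta\in(0,\bar v]$ is known. Let $T\cdot V(T)$ be the expected value of the best solution in hindsight, in which each request may receive a convex combination of its options. At horizon $T=2^\ell$, define
$$\operatorname{loss}_\ell=1-\frac{\mathsf E[\text{value of the policy}]}{T\,V(T)} .$$

**Theorem 3.** *There is a deterministic pricing policy, which uses no history, such that for every such stationary sequence and every $L\ge2$,*
$$\sum_{\ell=1}^L\operatorname{loss}_\ell\le C\log\frac2\rho\,\Big(\log L+\log\log\frac{4m}{\rho\zeta}\Big).$$

In particular, the theorem applies to any finite trace of requests with $\bar v\ge\zeta$, read cyclically from a uniformly random position.

**Theorem 4.** *Let $\rho=\zeta=1/2$. For all $m,L\ge4$, there is a stationary sequence on which every online policy satisfies*
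$$\sum_{\ell=1}^L\operatorname{loss}_\ell\ge c\big(\min\{m,\log L\}+\min\{L,\log\log m\}\big)-C .$$
*The policy may be randomized, may know the law of the sequence, and may observe the entire past.*

Theorem 4 is proved in Appendix B.

*Proof of Theorem 3.* At horizon $T=2^\ell$, set
$$\Lambda=\ln\frac{2em}{\rho\zeta},\qquad\varepsilon=\frac1{2\ell^2},\qquad k_\ell=\Big\lceil\log\frac\Lambda{\varepsilon^2}\Big\rceil,\qquad w=2^{\ell-k_\ell}.$$
If $w<1/\rho$, always pick $(0,0)$. This affects at most $k_L+\log(1/\rho)$ of the first $L$ horizons.

Otherwise, put $\rho'=(1-\varepsilon)\rho$ and $\eta=\Lambda/(\varepsilon\rho T)$, so that $\eta\le\eta\rho w\le\varepsilon$. Start with prices $p_{1j}=\zeta/m$. In period $t$, pick an option $(v_t,a_t)$ that maximizes $v-\langle p_t,a\rangle$, and set
$$p_{t+1,j}=p_{tj}\exp\big(\eta(a_{tj}-\rho')\big).$$

*Feasibility.* We have $\langle p_t,a_t\rangle\le v_t\le1$. A price rises only if $a_{tj}>\rho'$, and this forces $p_{tj}<2/\rho$. So no price ever exceeds $2e/\rho$. It follows that $\eta(\sum_ta_{tj}-\rho'T)\le\Lambda$, that is, $\sum_ta_{tj}\le\rho T$.

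*Value.* Let $\Pi_t=\sum_jp_{tj}$. Since $e^{\eta a}\le1+(e^\eta-1)a$ for $a\in[0,1]$,
$$(1+\eta\rho')\Pi_{t+1}\le\Pi_t+(e^\eta-1)\langle p_t,a_t\rangle .$$
Sum over $t$, and use $\Pi_1=\zeta$ and $\eta\le e^\eta-1\le\eta e^\varepsilon$. This gives
$$\sum_t\langle p_t,a_t\rangle\ge e^{-\varepsilon}\rho'\sum_{t=2}^T\Pi_t-\frac\zeta\eta . \tag{7}$$

Divide the horizon into intervals of length $w$. Let $J$ be any interval but the last, and let $J^+$ be its successor. Let $(v^*_t,a^*_t)_{t\in J}$ be an optimal hindsight solution on $J$ with budgets $\rho w$.

A price falls by a factor of at most $e^{\eta\rho}$ per period. Hence $p_{tj}\le e^{2\varepsilon}p_{t'j}$ for all $t\in J$ and $t'\in J^+$, and so
$$\sum_{t\in J}\langle p_t,a^*_t\rangle\le e^{2\varepsilon}\rho\sum_{t\in J^+}\Pi_t.$$
Put $\beta=(1-\varepsilon)e^{-3\varepsilon}$. The chosen option is at least as attractive as any convex combination of options, so
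$$\sum_{t\in J}\big(v_t-\langle p_t,a_t\rangle\big)\ge\beta\sum_{t\in J}\big(v_t^*-\langle p_t,a_t^*\rangle\big)\ge\beta\sum_{t\in J}v^*_t-e^{-\varepsilon}\rho'\sum_{t\in J^+}\Pi_t .$$
On the last interval, the left side is nonnegative. Add these inequalities to (7) and take expectations. The policy earns at least
$$\beta(T-w)V(w)-\zeta/\eta\ge(1-6\varepsilon)\,T\,V(w),$$
where we used $\beta\ge1-4\varepsilon$, $w\le\varepsilon T$ and $V(w)\ge\rho\bar v\ge\rho\zeta$.

*Summation.* Concatenating solutions shows that $V(2^\ell)$ is nondecreasing in $\ell$, and it lies in $[\rho\bar v,\bar v]$. Thus
$$\operatorname{loss}_\ell\le3/\ell^2+\ln\big(V(2^\ell)/V(2^{\ell-k_\ell})\big).$$
Over $\ell\le L$, the logarithms sum to at most $k_L\ln(1/\rho)$. Since $k_L=O(\log L+\log\Lambda)$, the theorem follows. ∎

## 7. Conclusion

The data-driven prophet model assumes that history resembles the future. For bounded prices, we have shown that enough resemblance arises by itself at almost every time scale, on average over release times. At a fixed load, we have also determined the optimal order of the total loss across scales. Two questions remain.

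1. **Small loads.** For $\rho\le1/2$, Theorems 1 and 2 differ by a factor of order $1/\rho$. Can this factor be removed from Theorem 1?
2. **Few resources.** Theorem 4 matches Theorem 3 once $m\ge\log L$. What is the order of the total loss in general packing when $m$ is fixed?

## A. Proof of Theorem 2

All $M$ prices in a period will be equal. We measure purchases and costs in multiples of $M$, so that the job is to buy a possibly fractional amount $\rho T$ from $T$ offers. In these units, $\rho r_\ell$ is the expected excess cost over the prophet, divided by $T_\ell$.

**Price distributions.** Let $d\ge16$ be a power of two, and put
$$\sigma=\min\{\rho,1-\rho\},\qquad\eta=\frac1{2d},\qquad u_j=2^{j-d-2}\ \ (0\le j\le d),\qquad\beta_j=\frac{u_j}d .$$
Let $\gamma(\theta)=0$ for $\theta<1/2$. For $0\le j<d$, let $\gamma(\theta)=u_j$ on $[\frac12+\frac j{2d},\frac12+\frac{j+1}{2d})$. To a *label* $u\in[-\frac14,\frac14]$ we associate the price distribution
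$$F_u(\theta)=\rho+\sigma\big(\gamma(\theta)-u\big)\qquad(0\le\theta<1),$$
with the remaining mass at price 1. This distribution is affine in $u$.

**The process.** Let $B$ be the least power of two with $B\ge512d^22^d/\sigma$, and let $G=20\cdot2^d/\eta$. For $0\le g\le G$, a *segment of generation $g$* has $W_g=n_0B^{G-g+1}$ periods. If $g<G$, it is divided into $B$ children of generation $g+1$.

A segment of generation 0 has label 0. Segments with label $\pm\frac14$ never split. Every other segment of generation $g<G$ *splits* with probability $\eta$, independently. The children of a segment that does not split inherit its label. A split assigns labels to the children from left to right as follows.

- From label $0$: a fraction $\frac12$ get $u_0$, a fraction $2u_0$ get $-\frac14$, and the rest get $0$.
- From label $u_j$ with $j<d$: a fraction $\beta_j$ get $-\frac14$ (the *burst*), a fraction $\frac12-2\beta_j$ get $0$, a fraction $\frac12$ get $u_{j+1}$, and a fraction $\beta_j$ get $\frac14$.

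In every case the children's labels average to the parent's label. Fill each segment of generation $G$ and label $u$ with a fixed sequence whose empirical distribution is exactly $F_u$. All the required counts are integers. Then every segment with label $u$, of any generation, has empirical distribution exactly $F_u$.

Concatenate independent segments of generation 0, and shift the result uniformly at random modulo $W_0$. This process is stationary.

**The total length of the bursts.** The labels of the segments containing a uniformly random period form a Markov chain, which is absorbed at $\pm\frac14$. Let $\pi_g(j)$ be the probability that its label at generation $g$ is $u_j$. We claim that
$$\sum_{g<G}\sum_{j<d}\eta\,\pi_g(j)\,\beta_j\ge\frac1{20}. \tag{8}$$

Run the chain forever. Let $N_j$ be the expected number of splits at label $u_j$, and let $N_*$ be the expected number at label 0. Then $N_0=N_*/2$ and $N_{j+1}=N_j/2$, so $a=u_jN_j$ is the same for all $j<d$. Absorption is certain, and therefore
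$$1=2u_0N_*+\sum_{j<d}2\beta_jN_j+\tfrac12N_{d-1}=4a+2a+4a .$$
Thus the sum in (8), extended over all $g$, equals $\sum_{j<d}\beta_jN_j=a=1/10$.

The expected number of splits is at most $4N_0\le2^{d+1}$, so the expected absorption time is at most $2^{d+1}/\eta$. By Markov's inequality, the chain is still unabsorbed at generation $G$ with probability at most $1/10$. A split at $u_j$ causes absorption with probability at least $2\beta_j$. The terms with $g\ge G$ therefore total at most $1/20$, which proves (8).

**The loss from one burst.** Fix $g<G$ and write $W=W_g$. Let $T=T_\ell$ lie in $[W/d,W/4]$, and fix $j<d$. Consider the event that all of the following hold:

- The window straddles two consecutive segments $I,I'$ of generation $g$, with $t_1\ge T/4$ periods in $I$ and $t_2\ge T/4$ periods in $I'$.
- Both segments have label $u_j$.
- $I$ does not split.

There are at least $T/2$ choices of $t_1$. They are mutually exclusive, and each has probability $1/W$. Siblings with label $u_j$ form runs of length at least 2, so at least half of them have a left neighbor with the same label. The event therefore has probability at least $T\pi_g(j)/(8W)$.

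Condition on this event, the shift, all prices before $I'$, and the policy's randomness. The policy buys a determined amount $\rho t_1-x$ in $I$, and must buy $\rho t_2+x$ in $I'$. The segment $I'$ still splits with probability $\eta$. If it does, the window contains the entire burst, followed only by children with label 0.

Put $z=\sigma\beta_jW/4$ and $\phi(\theta)=\sigma(u_j-\gamma(\theta))$. Note that $z\le\sigma u_jt_1$ and $z\le(1-\rho)t_2$, so both $x=0$ and $x=z$ are feasible. Each of the two parts of the window cuts at most one child. By (1), up to an error of $2W/B$, the least cost compatible with $x$ is
$$\begin{aligned}C_0(x)&=\int_0^1\big[(t_1\phi-x)^++(t_2\phi+x)^+\big]\,d\theta&&\text{if $I'$ does not split},\\ C_1(x)&=\int_0^1\big[(t_1\phi-x)^++(x-z-t_2\sigma\gamma)^+\big]\,d\theta&&\text{if it does}.\end{aligned}$$

The integrand of $C_0$ is minimized at $x=0$. It equals $|x|$ on the interval of length $1/(2d)=\eta$ where $\phi=0$. Hence $C_0(x)-C_0(0)\ge\eta|x|$.

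For $x\le z$, the second term in $C_1$ vanishes. On $[0,1/2)$ we have $t_1\phi\ge z$. Hence $C_1(x)-C_1(z)\ge(z-x)/2$ for $x\le z$.

The prophet does at least as well as any fractional selection, and the true excess cost is never negative. Its conditional expectation is therefore at least
$$(1-\eta)\eta|x|+\frac\eta2(z-x)^+-\frac{4W}B\ \ge\ \frac{\eta z}2-\frac{4W}B\ \ge\ \frac{\eta z}4,$$
by the choice of $B$. Multiply by the probability of the event, sum over $j$, and divide by $T$. This gives
$$\rho\,r_\ell\ge\frac\sigma{128}\sum_{j<d}\eta\,\pi_g(j)\,\beta_j . \tag{9}$$

**Summing over scales.** Each range $[W_g/d,W_g/4]$ contains at least $\log d-2$ deadlines $T_\ell$ with $\ell\ge1$, and the ranges are disjoint. All of these deadlines have $\ell\le\log M+(G+1)\log B$.

Choose $d$ to be the power of two in $(\frac14\log L,\frac12\log L]$. Then $2^d\le\sqrt L$, so for large $L$ all of these indices are at most $L$. By (8) and (9),
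$$\sum_{\ell=1}^Lr_\ell\ge\frac\sigma\rho\cdot\frac{\log d-2}{2560}.$$
Since $\sigma/\rho\ge1-\rho$, the theorem follows. ∎

## B. Proof of Theorem 4

We give one construction for each of the two terms. The better of the two proves the theorem.

### Part (a): the term $\min\{m,\log L\}$

We may assume that $m$ is even, by leaving one resource unused. Let $N\le e^{m/32}$ be a power of two. There are sets $A_1,\dots,A_N$ of $m/2$ resources each, with
$$m/8\le|A_i\cap A_j|\le3m/8\qquad(i\ne j).$$
To see this, pair up the resources, and let each set take a random member of each pair. By Hoeffding's inequality, two given sets violate the condition with probability at most $2e^{-m/16}$. A union bound finishes the argument.

Every request contains $(0,0)$ and the *plain option* $(\frac12,\frac12\mathbf 1)$. There are three kinds of request:

- A *plain request* has no other option.
- An *$A$-saving* also has the option $(\frac18,\frac12\mathbf 1_{A^c})$.
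- An *$A$-demand* also has the option $(1,\frac12\mathbf 1+\frac12\mathbf 1_A)$.

Put $W_{N+1}=1$, and for $j\le N$ put $z_j=32W_{j+1}$ and $W_j=16Nz_j$. A segment of generation $N+1$ is one plain request. A segment of generation $j\le N$ has $W_j$ periods, and draws its own set $D$ uniformly from $\{A_j,A_j^c\}$.

- After its first $W_j/4$ periods comes an *episode*. This consists of $z_j$ $A_j$-savings followed by $z_j$ $D$-demands.
- After its first $3W_j/4$ periods come $z_j$ $D^c$-demands.
- All its other periods are filled with independent segments of generation $j+1$.

Concatenate independent segments of generation 1, and shift uniformly modulo $W_1$.

Each generation devotes a fraction $3/(16N)$ of its periods to its own savings and demands. So the segments of any one generation cover at least $3/4$ of all periods, and at least $3/4$ of the requests in any segment are plain. The demands in any segment can be grouped into pairs with complementary sets.

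Fix $j\le N$ and a power of two $T\in[4z_j,W_j/4]$. With probability at least $3T/(8W_j)$, the window contains a whole episode of generation $j$. Condition on such a position of the window, and let $D$ be the episode's set. The rest of the window consists of whole segments of generation $j+1$ and at most $2W_{j+1}$ further periods. Let $Q$ be the number of demand pairs in the whole segments.

*The prophet.* The prophet starts by taking the plain option everywhere. For each of the $Q$ pairs, it takes both demand options and declines one plain request. This keeps consumption unchanged and gains $1/2$. If $D=A_j$, it also takes all the saving and demand options in the episode. This keeps consumption unchanged and gains $z_j/8$. Its expected value is thus at least $T/2+Q/2+z_j/16$.

*The policy.* Define the *surplus* of an option $(v,a)$ to be $v-|D|^{-1}\sum_{e\in D}a_e$. By feasibility, the policy's value is at most $T/2$ plus its total surplus.

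- Null and plain options have surplus 0.
- The saving option for $A$ has surplus $\frac12|A\cap D|/|D|-\frac38$. This is at most 0 for $A=A_i$ with $i\ne j$. The savings in the episode are decided before $D$ is revealed, so each one taken has expected surplus $-\frac18$.
- The demand option for $A$ has surplus $\frac12(1-|A\cap D|/|D|)\in[0,\frac12]$. This is 0 in the episode, and it sums to $\frac12$ over a complementary pair.

The policy's expected value is therefore at most $T/2+Q/2+W_{j+1}$. It trails the prophet by at least $z_j/32$.

In all other positions of the window, the prophet does at least as well as the policy. Since $V(T)\le1$, the relative loss at horizon $T$ is at least
$$\frac3{8W_j}\cdot\frac{z_j}{32}=\frac3{4096N}.$$
The $N$ ranges $[4z_j,W_j/4]$ are disjoint, and each contains $\log N+1$ powers of two. So the losses sum to at least $c\log N$, provided that $L\ge\log W_1=N\log(512N)$. The largest admissible $N$ satisfies $\log N\ge c\min\{m,\log L\}-C$. If no $N$ is admissible, then $L$ is bounded and the claim is trivial.

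### Part (b): the term $\min\{L,\log\log m\}$

We index resources by a hypercube, in the spirit of the lower bound of Agrawal et al. (2014). Let $d=\lfloor\log m\rfloor$, and use the resources $\{0,1\}^d$. Group the periods into consecutive pairs, and assign coordinates to the pairs cyclically. A pair's coordinate divides the resources into two *sides*.

Serving a request earns 1 and consumes one unit of every resource on one side. The first request of a pair may be served on either side. The second may be served only on a side chosen by an independent fair coin. Shift the sequence uniformly modulo $2d$.

Let $16\le T\le d$. The pairs that meet the window have distinct coordinates. The prophet serves both requests of every complete pair, on opposite sides, and earns at least $T-2$.

For the policy, consider the larger of the two side loads in each pair. Because the coordinates are distinct, some resource bears the sum of these larger loads. That sum is therefore at most $T/2$. A pair earns one more than its larger load if its two requests are served on opposite sides, and otherwise earns exactly that load. For a complete pair, the first case has probability at most $1/2$. So the policy earns at most $3T/4$ in expectation.

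The relative loss is thus at least $1/7$ for every $\ell$ with $4\le\ell\le\min\{L,\log d\}$. Summing over these $\ell$ completes the proof. ∎
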